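# Composing interaction models modulo all algebraic laws: a gluing theorem for constant-preserving anti-unification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguetoum, Bannour, Le Gall and Mahe compose local views of a distributed system by an anti-unification that preserves gates, and propose to strengthen it with further equations. We determine the outcome when *all* laws are used. A law is an equation between terms built from weak sequencing, choice, interleaving and weak loop that preserves traces under every substitution. The laws are exactly the equations of concurrent Kleene algebra. Modulo these laws, two terms have a gate-preserving generalization if and only if they become equal once everything but the gates is erased. For two views, this holds exactly when every refinement of the views, possibly with new lifelines, is composable up to traces. For any number of views, composability modulo the laws is EXPSPACE-complete, and composable views have a computable greatest composition. For two views in which no gate is repeated, composability is decidable in polynomial time.

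## 1 Introduction

**Context.** Interactions are terms that describe sequence diagrams. They combine emissions, receptions and value passings by weak sequencing ($\mathsf{seq}$), choice ($\mathsf{alt}$), interleaving ($\mathsf{par}$) and repetition ($\mathsf{loop}$). We write these operators as $\cdot$, $+$, $\parallel$ and ${}^*$.

In [1], two local views are composed as follows. Actions that must be connected are replaced by special constants, called *gates*. One then looks for a generalization of the two terms in which no gate is abstracted by a variable. The search is modulo associativity, commutativity and units. Idempotence of $+$ and the equation $x^*\cdot x^*\approx x^*$ are left as future work.

A failure of this search is hard to interpret: the views may be incompatible, or an equation may be missing. Consider
$$s=((\mathfrak a\cdot\mathfrak b)\parallel u)\cdot\mathfrak c,\qquad t=\mathfrak a\cdot((\mathfrak b\cdot\mathfrak c)\parallel v),$$
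with gates $\mathfrak a,\mathfrak b,\mathfrak c$ and local actions $u,v$. Both views use their gates in the same order. Yet they have no gate-preserving generalization, even with the two proposed equations (Ex.1). This raises three questions. Which equations are available? What can be composed with all of them? What does a remaining failure say about the behavior of the views?

**Method.** We interpret terms as sets of partial orders. Two lifelines suffice to observe such an order, and this identifies the laws. We then show that a behavior of one view can be completed by a compatible behavior of the other, within the series-parallel orders and without altering the first behavior. A rule-based construction collects all joint behaviors in one finite term. It follows that only the *interface* of a view matters, that is, the term left after erasing its local actions.

**Related work.** Equational anti-unification is treated in [3,4]. There a generalization always exists, and the existence problem arises from the constraint introduced in [1]. For session types, global types are inferred from local ones in [16,17] and composed through gateways in [18]. These works concern operational properties of local processes, in different languages.

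Concurrent Kleene algebra (CKA) is due to Hoare et al. [6] and builds on Gischer's subsumption order [5]. Its axioms are complete for pomset languages [7,8], and its equational theory is EXPSPACE-complete [9]. In that setting sequencing is strict. Our transfer to weak sequencing uses the idea of Plotkin and Pratt [10] that several observers together can see a partial order.

Our product construction is related to the closure properties in [7,8,11]. We give it directly, with size bounds. The space upper bound adapts a technique of Jategaonkar and Meyer [12], and the lower bounds are reductions from [13,14].

For word languages and database relations [15], it is classical that objects agreeing on their overlap can be glued. For series-parallel pomsets this is false (Ex.1). Our main theorem shows that the laws of interactions restore it.

**Contributions and paper organization.** Sec.2 fixes notation. Sec.3 identifies the laws (Th.1). Sec.4 computes the product of any number of views (Th.2). Sec.5 proves the gluing theorem for two views (Th.3) and extends it to acyclic architectures. Sec.6 shows that, for two views, anti-unification fails exactly when some refinement is not composable up to traces (Th.4). Sec.7 gives the complexity (Th.5) and the polynomial case (Th.6).

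## 2 Preliminaries

**Terms.** Terms are built from $\varnothing$ and *letters* by $\cdot,+,\parallel,{}^*$. A letter is a variable or a constant other than $\varnothing$. For a set $A$ of letters, $e{\restriction}A$ is $e$ with every letter outside $A$ replaced by $\varnothing$.

**Interactions.** There are infinitely many lifelines and messages. An *action* on lifeline $l$ is $l!m$ or $l?m$. An *interaction* is a term whose letters are actions or value passings $\mathsf{vp}(l,m,l')$. Its set of traces is defined as in [2], with the weak loop:

- $\varnothing$ has the empty trace, an action is its own trace, and $\mathsf{vp}(l,m,l')$ has the trace $l!m\;l'?m$.
- $\mathrm{tr}(i+j)=\mathrm{tr}(i)\cup\mathrm{tr}(j)$.
- $\mathrm{tr}(i\parallel j)$ consists of the interleavings of a trace of $i$ with a trace of $j$.
- $\mathrm{tr}(i\cdot j)$ consists of those interleavings in which, on each lifeline, the actions from $i$ come first.
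- $\mathrm{tr}(i^*)$ is the union of the sets $\mathrm{tr}(i\cdots i)$, with zero or more factors.

The projection $\pi_L$ of [1] erases the actions outside a set $L$ of lifelines. It turns a value passing with one end in $L$ into the action at that end.

**Generalization.** Let $\mathfrak F_0$ be the set of special constants and $E$ a set of equations. As in [1], $CPG_E(s,t)$ is the set of terms $r$ such that $r\sigma_s=_Es$ and $r\sigma_t=_Et$ for some substitutions $\sigma_s,\sigma_t$ whose ranges contain no special constant.

**Pomsets.** A pomset is a finite labelled poset, up to isomorphism. Words are chains. The *series-parallel* (sp) pomsets are generated from the empty pomset $1$ and the singletons by series composition $P\cdot Q$ and disjoint union $P\parallel Q$.

We write $P\sqsubseteq Q$ if the vertices can be identified, respecting labels, so that the order of $P$ contains that of $Q$. The pomset $P{\restriction}A$ keeps the vertices labelled in $A$. Restriction preserves $\sqsubseteq$ and being sp.

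A term $e$ denotes a set $[\![e]\!]$ of sp pomsets. Here $\varnothing$ denotes $\{1\}$, $+$ is union, $\cdot$ and $\parallel$ act elementwise, and ${}^*$ iterates $\cdot$. We put
$${\downarrow}e=\{P\text{ sp}\mid P\sqsubseteq Q\text{ for some }Q\in[\![e]\!]\}.$$
The following facts are immediate by induction.

- $[\![e{\restriction}A]\!]=\{P{\restriction}A\mid P\in[\![e]\!]\}$.
- $[\![e]\!]$ is nonempty, and each letter of $e$ occurs in one of its members. If $e$ has no letter, then $[\![e]\!]=\{1\}$.
- A member of $[\![e]\!]$ is assembled from *instances* of the subterm occurrences of $e$. Two instances of the same occurrence lie in different iterations of a loop, so one entirely precedes the other.

## 3 The laws of interactions

**Definition 1.** A *law* is an equation $e\approx f$ whose letters are variables, such that $\mathrm{tr}(e\rho)=\mathrm{tr}(f\rho)$ for every substitution $\rho$ of interactions for these variables. The set of all laws is $\mathbb L$.

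All equations used or proposed in [1] are laws. Facts with a side condition, such as the commutation of terms on disjoint lifelines, are not. We return to them in Sec.6.

**Lemma 1.** Let $\rho$ map letters to interactions. Then $w\in\mathrm{tr}(e\rho)$ iff there are $P\in[\![e]\!]$ and a partition of the positions of $w$ into possibly empty sets $I_v$, for $v\in P$, such that:

1. if $v$ has label $x$, the subword at $I_v$ is in $\mathrm{tr}(x\rho)$;
2. if $v<v'$, then on each lifeline the positions in $I_v$ precede those in $I_{v'}$.

*Proof.* By induction on $e$. Letters, $\varnothing$ and $+$ are immediate. Condition 2 imposes nothing between the two parts of $P_1\parallel P_2$. Between the two parts of $P_1\cdot P_2$, it is the condition defining weak sequencing. A loop is a union of finite sequences. ∎

**Lemma 2.** Let $l_1\ne l_2$ be lifelines and $n\ge1$. Take pairwise distinct actions $\alpha_{x,v,d}$ on $l_d$, and put
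$$x\rho=\sum_{v=1}^n\alpha_{x,v,1}\cdot\alpha_{x,v,2}.$$
If $\mathrm{tr}(e\rho)\subseteq\mathrm{tr}(f\rho)$, then every $P\in[\![e]\!]$ with at most $n$ vertices is in ${\downarrow}f$.

*Proof.* An sp order is the intersection of two linear orders $<_1$ and $<_2$. Inductively, list the parts of a series composition in the same order twice, and those of a parallel composition in opposite orders.

Give the vertices of $P$ distinct numbers in $[1,n]$, and let $x_v$ be the label of $v$. Let $w_d$ list the actions $\alpha_{x_v,v,d}$ in the order $<_d$. By Lem.1, $w_1w_2\in\mathrm{tr}(e\rho)$.

Hence $w_1w_2\in\mathrm{tr}(f\rho)$, and Lem.1 gives some $Q\in[\![f]\!]$ with a partition. Its classes can only be the pairs $\{\alpha_{x_v,v,1},\alpha_{x_v,v,2}\}$. This identifies the vertices of $Q$ with those of $P$, respecting labels. If $v<v'$ in $Q$, then $v<_1v'$ and $v<_2v'$, so $v<v'$ in $P$. Thus $P\sqsubseteq Q$. ∎

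The axioms of CKA are those of Kleene algebra, the axioms making $(+,\parallel)$ a commutative semiring with the same zero and the same unit $\varnothing$, and the *exchange law*
$$(x\parallel y)\cdot(x'\parallel y')\le(x\cdot x')\parallel(y\cdot y').$$
Here $e\le f$ means $e+f\approx f$. By [7,8], these axioms prove $e\approx f$ iff ${\downarrow}e={\downarrow}f$.

**Theorem 1 (Laws).** For any terms $e,f$, the following are equivalent:

1. $e=_{\mathbb L}f$;
2. $\mathrm{tr}(e\rho)=\mathrm{tr}(f\rho)$ for every map $\rho$ from letters to interactions;
3. ${\downarrow}e={\downarrow}f$;
4. $e\approx f$ is provable in CKA.

*Proof.* Relation (2) is a congruence that contains $\mathbb L$ and is closed under substitutions, so (1) implies (2). If (2) holds, replacing the constant letters by fresh variables gives a law, whence (1).

Adding order to $P$ only strengthens condition 2 of Lem.1, so (3) implies (2). Lem.2, applied for every $n$ and in both directions, shows that (2) implies (3). The equivalence of (3) and (4) is the cited theorem. ∎

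By (3), equal terms have the same letters, so $\mathbb L$ is sc-preserving in the sense of [1]. Also, $e=_{\mathbb L}f$ implies $e{\restriction}A=_{\mathbb L}f{\restriction}A$.

## 4 Algorithm for the product of views

**Definition 2.** A *view* is a term $e_p$ together with a finite alphabet $\Sigma_p$ containing its letters. A *composition* of views $e_1,\dots,e_n$ is a term $k$ over $\Sigma=\bigcup_p\Sigma_p$ such that $k{\restriction}\Sigma_p=_{\mathbb L}e_p$ for all $p$. The set of *joint behaviors* is
$$J=\{Q\text{ sp over }\Sigma\mid Q{\restriction}\Sigma_p\in{\downarrow}e_p\text{ for all }p\}.$$

The shared letters play the role of gates. Let $N$ be the total size of the terms and alphabets. We shall compute a term that denotes $J$.

### 4.1 Merging and extending orders

**Lemma 3.** Let $Q$ and $R$ be posets such that, on their common vertices, the order of $Q$ contains that of $R$. Then the transitive closure of their union is a partial order that induces $Q$ on the vertices of $Q$.

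*Proof.* Consider a path between two vertices of $Q$ that has inner vertices, all outside $Q$. It uses only edges of $R$. Its ends are therefore ordered in $R$, hence in $Q$. So every path between vertices of $Q$ is implied by $Q$. In particular no cycle meets $Q$, and a cycle avoiding $Q$ would lie in $R$. ∎

Such a union need not be sp. The next lemma, which is in the spirit of the interpolation lemma of [5], repairs this while leaving a chosen part untouched.

**Lemma 4.** Let $R$ be a partial order on a finite set $V$, and let $X\subseteq V$. Let $P$ be an sp order on $X$ containing the order induced by $R$. Then some sp order on $V$ contains $R$ and induces exactly $P$ on $X$.

*Proof.* By induction on $|X|$. The symbol $\le$ refers to $R$. If $|X|\le1$, take a linear extension of $R$. Otherwise $P$ is composed of nonempty sp orders $P_1,P_2$ on sets $X_1,X_2$.

- Suppose $P=P_1\cdot P_2$. The set $U=\{z\mid x\le z\text{ for some }x\in X_2\}$ is upward closed, contains $X_2$ and misses $X_1$. Apply the induction hypothesis to $(V\setminus U,P_1)$ and to $(U,P_2)$, and compose the results in series.

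- Suppose $P=P_1\parallel P_2$. Put $V_d=\{z\mid x\le z\le x'\text{ for some }x,x'\in X_d\}$. No vertex of $V_1$ is equal or comparable to a vertex of $V_2$, since this would relate $X_1$ and $X_2$. For the same reason, any vertex between two elements of $X$ is in $V_1\cup V_2$.

  Let $B$ be the set of vertices $z$ with no $x\in X$ such that $x\le z$. It is downward closed. The remaining set $U=V\setminus(B\cup V_1\cup V_2)$ consists of the vertices above some element of $X$ and below none. It is upward closed.

  The induction hypothesis gives an sp order $Q_d$ for $(V_d,P_d)$. Extend $R$ linearly on $B$ and on $U$, and take $B\cdot(Q_1\parallel Q_2)\cdot U$. ∎

### 4.2 Views as networks

A *network* has a finite set $C$ of components and a finite set of symbols. Each symbol $\gamma$ has a nonempty location $\mathrm{loc}(\gamma)\subseteq C$. It either carries a letter $h(\gamma)$ or is *silent*. Each component has a finite automaton, without $\varepsilon$-moves, over the symbols located on it.

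A *run* is a poset labelled by symbols in which, for each component, the vertices located on it form a chain spelling an accepted word. Adding order to a run gives a run. The pomset $h(R)$ is obtained from $R$ by deleting silent vertices and relabelling the others by $h$.

The *network of a term* $e$ is defined as follows.

- Its symbols are the letter occurrences of $e$, and two silent symbols $\mathsf{in}_\nu,\mathsf{out}_\nu$ for each position $\nu$ of a $\parallel$.
- Its components are the root position and the two argument positions of each $\parallel$.
- The *body* $b_c$ of a component $c$ is the subterm at $c$, with each outermost $\parallel$-subterm, say at $\nu$, replaced by $\mathsf{in}_\nu\cdot\mathsf{out}_\nu$. It is a regular expression over symbols.
- The root accepts its body. An argument $c$ of $\nu$ accepts $(\mathsf{in}_\nu\cdot b_c\cdot\mathsf{out}_\nu)^*$.

A symbol is located on the components whose expression mentions it. In particular, a letter occurrence is located on a single component. The total number of states is linear in the size of $e$.

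**Lemma 5.** Every $P\in[\![e]\!]$ equals $h(R)$ for some run $R$ of the network of $e$. Every run $R$ satisfies $h(R)\sqsubseteq P$ for some $P\in[\![e]\!]$.

*Proof.* Let $\hat e$ be $e$ with its letter occurrences as letters, and with each $x\parallel y$ at position $\nu$ replaced by $\mathsf{in}_\nu\cdot(x\parallel y)\cdot\mathsf{out}_\nu$. Then $h$ maps $[\![\hat e]\!]$ onto $[\![e]\!]$. Members of $[\![\hat e]\!]$ are runs, since the instances of a subterm are in series. This proves the first claim.

Let $R$ be a run. Call *segment* the whole chain of the root. For an argument $c$ of $\nu$, also call segment each part of the chain of $c$ strictly between an $\mathsf{in}_\nu$ and the next $\mathsf{out}_\nu$. A segment of $c$ spells a word of $b_c$, and each vertex lies in exactly one segment.

The vertices labelled $\mathsf{in}_\nu$ or $\mathsf{out}_\nu$ appear in the same order in the three chains containing them. Thus each consecutive pair $\mathsf{in}_\nu\,\mathsf{out}_\nu$ in a segment delimits one segment of each argument of $\nu$. Every non-root segment is delimited in this way exactly once.

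Starting from the root, recursively insert the two delimited segments in parallel between each such pair. This gives a member of $[\![\hat e]\!]$ on the vertices of $R$. Its order is generated by the chains, so it is contained in $R$. ∎

The *joint network* of the views has the components and silent symbols of all their networks, taken disjoint. A symbol carrying $a\in\Sigma$ is a tuple that selects one occurrence of $a$ in each $e_p$ with $a\in\Sigma_p$. It is located on the components of the selected occurrences, and each of these components reads it as its own occurrence.

**Lemma 6.** $J=\{h(R)\mid R\text{ an sp run of the joint network}\}$.

*Proof.* A joint run restricts to a run of each view, so $\supseteq$ follows from Lem.5.

Let $Q\in J$. By Lem.5, each view has a run $R_p$ with $Q{\restriction}\Sigma_p\sqsubseteq h(R_p)$. Identify the non-silent vertices of $R_p$ with the vertices of $Q{\restriction}\Sigma_p$. This assigns a tuple of occurrences to each vertex of $Q$.

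Merge $R_1,\dots,R_n$ into $Q$ one after the other, using Lem.3. The result is a joint run that induces $Q$ on its non-silent vertices. Lem.4 extends it to an sp run with the same property. ∎

### 4.3 Rules and properties

For a nonempty set $D$ of components of the joint network, let $\mathcal G_D$ be a graph whose nodes are the tuples of states $q=(q_c)_{c\in D}$. Fig.1 defines its edges and terms $K(D,q,q')$ by induction on $|D|$. Tuples are implicitly restricted to subsets of $D$.

| Rule | Condition | Result |
|---|---|---|
| **Step** | $\mathrm{loc}(\gamma)\subseteq D$, $q_c\xrightarrow{\gamma}q'_c$ for $c\in\mathrm{loc}(\gamma)$, and $q_c=q'_c$ elsewhere | an edge $q\to q'$ labelled $\gamma$ |
| **Split** | $D=D_1\uplus D_2$ with nonempty parts, and both $K(D_d,q,q')$ are defined | an edge $q\to q'$ labelled $K(D_1,q,q')\parallel K(D_2,q,q')$ |
| **Paths** | $\mathcal G_D$ has a path, possibly empty, from $q$ to $q'$ | $K(D,q,q')$ is the expression for all such paths given by Kleene's algorithm |

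*Fig.1: Rules for computing the product.*

The *product* $e_1\bowtie\dots\bowtie e_n$ is the sum of the defined terms $K(C,q,q')$ with $q$ initial and $q'$ final, where silent symbols are replaced by $\varnothing$ and other symbols by their letters. It is undefined if the sum is empty.

**Theorem 2 (Product).** The product is defined iff $J$ is nonempty, and it then denotes $J$. With shared subterms it is computed in time $2^{O(N)}$. As a tree it has size $2^{2^{O(N)}}$.

*Proof.* Let $S(D,q,q')$ be the set of sp pomsets over symbols located within $D$ in which, for each $c\in D$, the vertices on $c$ form a chain that leads from $q_c$ to $q'_c$. We show by induction on $|D|$ that $K(D,q,q')$ denotes $S(D,q,q')$, an undefined term denoting the empty set.

*Soundness.* The label of an edge $q\to q'$ denotes a subset of $S(D,q,q')$. For **Split**, this is because its two sides use disjoint components. Moreover $1\in S(D,q,q)$ and $S(D,q,q')\cdot S(D,q',q'')\subseteq S(D,q,q'')$.

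*Completeness.* A member of $S(D,q,q')$ is a series of factors, each a singleton or a parallel composition $R_1\parallel R_2$ of nonempty pomsets. Choose intermediate states in every component. A singleton is produced by **Step**. In $R_1\parallel R_2$, no component is used by both sides, since its vertices form a chain. Let $D_1$ be the set of components used by $R_1$, and $D_2=D\setminus D_1$. Both are nonempty, so **Split** and the induction hypothesis produce this factor.

Lem.6 now gives the first claim. There are $2^{O(N)}$ symbols, state tuples, sets $D$ and splittings. With sharing, Kleene's algorithm is polynomial in the size of each graph. Unfolding the sharing costs one more exponential. ∎

**Corollary 1.** The views have a composition iff for every $p$:

> $(\mathrm C_p)$ for each $P\in[\![e_p]\!]$ there is $Q\in J$ with $P\sqsubseteq Q{\restriction}\Sigma_p$.

In that case the product is a composition, and every composition $k$ satisfies $k\le e_1\bowtie\dots\bowtie e_n$ modulo $\mathbb L$.

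*Proof.* By Th.1, $k$ is a composition iff $[\![k]\!]\subseteq J$ and every $(\mathrm C_p)$ holds with $Q$ taken in $[\![k]\!]$. Condition $(\mathrm C_p)$ makes $J$ nonempty, so Th.2 applies. ∎

## 5 Constant-preserving generalization modulo all laws

**Theorem 3 (Gluing).**

1. Two views with $G=\Sigma_1\cap\Sigma_2$ have a composition iff $e_1{\restriction}G=_{\mathbb L}e_2{\restriction}G$.
2. For ground terms $s,t$,
$$CPG_{\mathbb L}(s,t)\ne\emptyset\iff s{\restriction}\mathfrak F_0=_{\mathbb L}t{\restriction}\mathfrak F_0 .$$
When this holds, a generalization and its witnesses are computable.

*Proof.* (1) If $k$ is a composition, both interfaces equal $k{\restriction}G$.

Conversely, assume that the interfaces are equal, and let $P\in[\![e_1]\!]$. By Th.1 there is $P'\in[\![e_2]\!]$ with $P{\restriction}G\sqsubseteq P'{\restriction}G$. Identify the $G$-labelled vertices of $P$ and $P'$ accordingly.

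Lem.3 gives a poset that contains $P'$ and induces $P$. Lem.4 extends it to an sp pomset $Q$ that still induces $P$. Then $Q{\restriction}\Sigma_1=P$ and $Q{\restriction}\Sigma_2\sqsubseteq P'$, so $Q\in J$. This proves $(\mathrm C_1)$, and $(\mathrm C_2)$ is symmetric. Apply Cor.1.

(2) Let $r\in CPG_{\mathbb L}(s,t)$. The witnesses introduce no special constant, so $(r\sigma_s){\restriction}\mathfrak F_0$ and $(r\sigma_t){\restriction}\mathfrak F_0$ both denote $[\![r{\restriction}\mathfrak F_0]\!]$. Hence the interfaces are equal.

Conversely, replace each ordinary constant letter $c$ by a variable $x_c$ in $s$, and by a different variable $y_c$ in $t$. Take the special constants occurring in $s$ or $t$ as the shared alphabet. By (1) and Cor.1, the product $r$ of these two views is a composition. It belongs to $CPG_{\mathbb L}(s,t)$, with witnesses
$$\sigma_s=\{x_c\mapsto c,\ y_c\mapsto\varnothing\},\qquad\sigma_t=\{x_c\mapsto\varnothing,\ y_c\mapsto c\}.\qquad∎$$

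The composition step of [1] instantiates each variable $x$ by $x\sigma_s\cdot x\sigma_t$. When the local letters are disjoint, this turns the generalization above into the greatest composition.

*Example 1.* The terms $s,t$ of Sec.1 both have interface $\mathfrak a\cdot\mathfrak b\cdot\mathfrak c$. One generalization is
$$r=((\mathfrak a\cdot y\cdot\mathfrak b)\parallel x)\cdot\mathfrak c\;+\;\mathfrak a\cdot((\mathfrak b\cdot x\cdot\mathfrak c)\parallel y).$$
The substitution $\{x\mapsto u,y\mapsto\varnothing\}$ gives $s+\mathfrak a\cdot\mathfrak b\cdot u\cdot\mathfrak c$, which equals $s$ by the exchange law. The case of $t$ is similar.

Now let $E$ be any set of equations that preserve $[\![\cdot]\!]$. This covers the equations used or proposed in [1], and all identities of Kleene algebra. Then $CPG_E(s,t)$ is empty.

Otherwise, instantiating each variable $z$ by $z\sigma_s\cdot z\sigma_t$ would give an sp order on $\{\mathfrak a,\mathfrak b,\mathfrak c,u,v\}$ inducing the orders of both $s$ and $t$. There $v<u$ is impossible, since $\mathfrak a<v$. If $u<v$, then $\{u,v,\mathfrak a,\mathfrak b\}$ induces the four-element zigzag $\mathsf N$. If $u$ and $v$ are incomparable, then $\{u,\mathfrak c,\mathfrak a,v\}$ does. No sp order has an induced $\mathsf N$.

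**Corollary 2.** Suppose that each letter belongs to at most two alphabets, and that the graph joining views that share a letter is a forest. Then a composition exists iff any two adjacent views have equal restrictions, modulo $\mathbb L$, to their shared letters.

*Proof.* Necessity is as in Th.3. For sufficiency, remove a view $e_n$ with at most one neighbor. By induction the other views have a composition $k$. Let $G$ be the set of letters they share with $e_n$. If $G$ is empty, both restrictions to $G$ equal $\varnothing$. Otherwise $G\subseteq\Sigma_q$ for the neighbor $q$, and $k{\restriction}G=_{\mathbb L}e_q{\restriction}G=_{\mathbb L}e_n{\restriction}G$. Compose $k$ and $e_n$ by Th.3. ∎

Acyclicity is needed. The views $\mathfrak a\cdot\mathfrak b$, $\mathfrak b\cdot\mathfrak c$ and $\mathfrak c\cdot\mathfrak a$ agree pairwise but have no joint behavior.

## 6 Application to the composition of interactions

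A *gate connection* consists of disjoint sets of lifelines $L_1,L_2$, alphabets $\Sigma_1,\Sigma_2$ and mappings $\lambda_1,\lambda_2$. The gates are the letters of $G=\Sigma_1\cap\Sigma_2$. The *local* letters, in $\Sigma_p\setminus G$, are actions and value passings within $L_p$.

The mapping $\lambda_p$ fixes local letters and sends each gate to an action on $L_p$. The two images of a gate are an emission and a reception of the same message. Let $\lambda$ replace each gate by the corresponding value passing. For every term $k$ over $\Sigma$,
$$\pi_{L_p}(k\lambda)=(k{\restriction}\Sigma_p)\lambda_p .$$
So if $k$ is a composition, the projections of $k\lambda$ equal the local interactions $e_p\lambda_p$ modulo $\mathbb L$. This is the soundness requirement of [1]. Its purely semantic counterpart is the following.

**Definition 3.** Two views in a gate connection are *trace-composable* if some term $k$ over $\Sigma$ satisfies $\mathrm{tr}(\pi_{L_p}(k\lambda))=\mathrm{tr}(e_p\lambda_p)$ for $p=1,2$.

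No effective method is sound and complete for this notion, as a classical result shows.

**Property 1.** Trace-composability is not semi-decidable.

*Proof.* Let all letters be gates with distinct messages. Those in a set $A$ go from $l_1$ to $l'_1$, and those in a set $B$ go from $l_2$ to $l'_2$. Let $e_1$ be $\parallel$-free, and let $e_2$ be the loop over the sum of all gates.

The two projections of any $k\lambda$ have the same traces up to renaming. So the views are trace-composable iff $e_1$, read as a rational subset of $A^*\times B^*$, is universal. Universality is undecidable [19], and its complement is semi-decidable. ∎

The situation changes if composability must persist when the model is made more detailed.

**Definition 4.** A *refinement* consists of a gate connection with alphabets $\Sigma'_1,\Sigma'_2$ and gates $G'$, possibly on new lifelines, and a map $\rho$. This map sends each gate to a term over $G'$, and each local letter of $\Sigma_p$ to a term over $\Sigma'_p\setminus G'$. The refined views are $e_1\rho$ and $e_2\rho$.

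**Theorem 4 (Completeness).** For two views in a gate connection, with the gates as special constants, the following are equivalent:

1. $CPG_{\mathbb L}(e_1,e_2)\neq\emptyset$;
2. the views have a composition;
3. for every refinement, the refined views are trace-composable.

In (3) the global term may depend arbitrarily on the refinement. The proof shows that one term, suitably instantiated, then serves for all of them.

*Proof.* Th.3 gives the equivalence of (1) and (2).

Assume (2), and let $k$ be a composition. The terms $(k\rho){\restriction}\Sigma'_p$ and $(k{\restriction}\Sigma_p)\rho$ differ only in subterms without letters. Under $\lambda'_p$, the latter has the same traces as $e_p\rho$, by Th.1. So $k\rho$ witnesses (3).

Assume (3), and fix $n\ge1$. Add fresh lifelines $l_1,l_2$ to $L_1$ and $l'_1,l'_2$ to $L_2$. Take new gates $\mathfrak g_{\mathfrak a,v,d}$ from $l_d$ to $l'_d$, with distinct messages. Let $\rho$ fix the local letters and put
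$$\mathfrak a\rho=\sum_{v=1}^n\mathfrak g_{\mathfrak a,v,1}\cdot\mathfrak g_{\mathfrak a,v,2}.$$
Let $k$ witness the trace-composability of the refined views.

For a term $f$ over $\Sigma'_p$, deleting the actions on old lifelines maps $\mathrm{tr}(f\lambda'_p)$ onto $\mathrm{tr}((f{\restriction}G')\lambda'_p)$. This follows from Lem.1. In one direction, restrict the partition. In the other, append the local actions along a linear extension, which is allowed because they use only old lifelines. Therefore
$$\mathrm{tr}((k{\restriction}G')\lambda'_p)=\mathrm{tr}((e_p{\restriction}G)\rho\lambda'_p)\qquad(p=1,2).$$
Renaming $l'_d?m$ to $l_d!m$ turns $\lambda'_2$ into $\lambda'_1$ on $G'$ and commutes with $\mathrm{tr}$. Hence
$$\mathrm{tr}((e_1{\restriction}G)\rho\lambda'_1)=\mathrm{tr}((e_2{\restriction}G)\rho\lambda'_1).$$
On $G$, the map $\rho\lambda'_1$ has the form required by Lem.2. As $n$ is arbitrary, ${\downarrow}(e_1{\restriction}G)={\downarrow}(e_2{\restriction}G)$. Th.3 gives (2). ∎

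## 7 Complexity

### 7.1 Arbitrary views

We use two results on regular expressions with interleaving.

- Deciding whether such an expression denotes all words is EXPSPACE-complete [13].
- Every ordinary regular expression for the words of $E_m=(a_1b_1)^*\parallel\dots\parallel(a_mb_m)^*$ has size $2^{2^{\Omega(m)}}$ [14].

The words of such an expression $E$ are exactly the chains in ${\downarrow}E$.

**Theorem 5.**

1. Existence of a composition is EXPSPACE-complete. The upper bound holds for any number of views, and the lower bound for two. Nonemptiness of $CPG_{\mathbb L}(s,t)$ is also EXPSPACE-complete.
2. There are composable pairs of views of size $O(m^2)$ all of whose compositions have tree size $2^{2^{\Omega(m)}}$.

*Proof.* (1) *Lower bound.* Let $E$ be an expression over an alphabet $A$ of gates, and write $A^*$ for the loop over their sum. By Th.3, the views $A^*+E$ and $E$ compose iff $E$ denotes all words. By Th.3 again, the statement on $CPG_{\mathbb L}$ follows from the one on two views.

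*Upper bound.* We decide $(\mathrm C_p)$. By Lem.6 and Lem.4, it says that each $P\in[\![e_p]\!]$ satisfies $P\sqsubseteq h(R')\restriction\Sigma_p$ for some joint run $R'$, which need not be sp.

Call a word $w$ *accepted* by a network if it is a run. Let $R_w$ be the order generated by ordering, as in $w$, any two positions whose locations meet. It is a run, and it is contained in every run that has $w$ as a linear extension. Call a position *visible* if it carries a letter of $\Sigma_p$. We claim that $(\mathrm C_p)$ is equivalent to:

> $(\mathrm W_p)$ For each word $w$ accepted by the network of $e_p$, the joint network accepts a word $w'$ with the same sequence of visible letters such that, on visible positions identified in order, $R_w$ contains $R_{w'}$.

Assume $(\mathrm W_p)$. Write $P=h(R)$ by Lem.5, and take a linear extension $w$ of $R$. Then $P\sqsubseteq h(R_w)\sqsubseteq h(R_{w'}){\restriction}\Sigma_p$.

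Assume $(\mathrm C_p)$, and take $w$. By Lem.5, $h(R_w)\sqsubseteq P\sqsubseteq h(R'){\restriction}\Sigma_p$ for some $P\in[\![e_p]\!]$ and some joint run $R'$. By Lem.3, $R'$ has a linear extension $w'$ that lists the visible vertices as $w$ does. This word satisfies $(\mathrm W_p)$.

We now build a finite automaton that reads $w$ and guesses $w'$, processing matching visible positions together. It stores the states of the joint network, and checks the inclusion of orders as follows.

Let $C_p$ be the set of components of the network of $e_p$. For a visible position $v$ already read, let $A_v\subseteq C_p$ consist of the components whose latest position is at or above $v$ in $R_w$. Define $A'_v\subseteq C$ likewise from $R_{w'}$. A new symbol $\gamma$ of $w$ lies above $v$ iff $\mathrm{loc}(\gamma)$ meets $A_v$. In that case $\mathrm{loc}(\gamma)$ is added to $A_v$, and otherwise $A_v$ is unchanged. The same holds for $w'$ and $A'_v$.

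For $c\in C_p$ and $c'\in C$, the automaton stores
$$M[c,c']=\bigcap\{A_v\mid v\text{ is located on }c\text{ in }w,\ c'\in A'_v\},$$
where the empty intersection is $C_p$. The sets $A_v$ with $v$ on a fixed component $c$ are nested. Their update is monotone and fixes $C_p$, so it commutes with these intersections. Hence $M$ is maintained as follows.

- On a silent symbol $\gamma$ of $w$, add $\mathrm{loc}(\gamma)$ to each entry that meets it.
- On any symbol $\gamma'$ of $w'$, replace each $M[c,c']$ with $c'\in\mathrm{loc}(\gamma')$ by $\bigcap_{c''\in\mathrm{loc}(\gamma')}M[c,c'']$.
- If $\gamma'$ is visible, let $\{c_0\}$ be the location of the matching symbol of $w$. After the previous update, require $c_0\in M[c,c']$ for all $c$ and all $c'\in\mathrm{loc}(\gamma')$. Then set $M[c_0,c']=\{c_0\}$ for these $c'$.

The requirement says exactly that every visible predecessor of the new position in $R_{w'}$ is also a predecessor in $R_w$. The automaton has $2^{N^{O(1)}}$ states. Thus $(\mathrm W_p)$ is an inclusion between automata of exponential size, which is decidable in exponential space.

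(2) Let the gates be the set $A$ of letters of $E=E_m$. The words outside $E$ are those whose restriction to some $\{a_i,b_i\}$ is not in $(a_ib_i)^*$. They are denoted by a $\parallel$-free term $E'$ of size $O(m^2)$. With local letters $u$ and $v$, take
$$e_1=u\cdot E+E',\qquad e_2=v\cdot A^*+E .$$
The interfaces are equal, so a composition exists. Let $k$ be any composition.

If $Q\in[\![k]\!]$ contains $v$, then $Q{\restriction}A$ is a word. If $Q$ also contains $u$, this is a word of $E$. Conversely, let $w$ be a word of $E$. Then $vw\sqsubseteq Q{\restriction}\Sigma_2$ for some $Q\in[\![k]\!]$. This $Q$ contains $v$, so $Q{\restriction}A=w$. Since $w$ is not in $E'$, $Q$ also contains $u$.

For $S\subseteq\{u,v\}$, we construct a term $k_S$ for the members of $[\![k]\!]$ containing each letter of $S$ once and no other letter of $\{u,v\}$. Treat sums argument by argument. At $\cdot$ and $\parallel$, distribute $S$ over the two arguments in all ways. At a loop, distribute it over at most two distinguished iterations. Omit impossible cases. By induction on $k$, the size of $k_S$ is $O(|k|^{|S|+1})$.

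The term $k_{\{u,v\}}{\restriction}A$ denotes exactly the words of $E$. Since it denotes only chains, each of its $\parallel$ has an argument without letters and can be removed. This gives an ordinary regular expression of size $O(|k|^3)$, and [14] applies. ∎

### 7.2 Gates that are not repeated

By Th.3, local actions play no part in deciding whether two views compose. The hardness is due to repeated gates.

**Theorem 6.** For two views in each of which every gate occurs at most once, existence of a composition is decidable in polynomial time. The same holds for any number of such views under the assumptions of Cor.2.

*Proof.* By Th.3 and Cor.2, it suffices to decide $e=_{\mathbb L}f$ when no letter is repeated in $e$ or in $f$.

Treat $x^?=x+\varnothing$ and $x^+=x\cdot x^*$ as primitive operators, and write $x^*$ as $(x^+)^?$. Terms without letters are trivial, and from other terms $\varnothing$ can be eliminated. Put $\mathsf{ne}(x)={\downarrow}x\setminus\{1\}$. Call $x$ *nullable* if $1\in[\![x]\!]$, and *closed* if $\mathsf{ne}(x^+)=\mathsf{ne}(x)$. Nullability is easy to compute, so we need only decide $\mathsf{ne}(e)=\mathsf{ne}(f)$.

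The *concurrency graph* of $e$ joins two letters if their lowest common ancestor is a $\parallel$. Equivalently, they label incomparable vertices in some member of $\mathsf{ne}(e)$. We reject unless $e$ and $f$ have the same letters and the same graph.

**Case 1: a single letter $a$.** The set $\mathsf{ne}(e)$ is $\{a^n\mid n\ge1\}$ if ${}^+$ occurs in $e$, and $\{a\}$ otherwise.

**Case 2: the graph is disconnected.** Its connected components are the letter sets of the *blocks* $B_1,\dots,B_m$ of $e$, namely the outermost $\parallel$-subterms and the letters outside them. Replace $B_i$ by a new letter $i$, or by $i^?$ if $B_i$ is nullable.

This gives a regular expression $r$ without repeated letters. Its language is local [20]: membership of a nonempty word depends only on whether its first letter, last letter and consecutive pairs are allowed. Put $B'_i=B_i^+$ if the pair $ii$ is allowed, and $B'_i=B_i$ otherwise.

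The members of $\mathsf{ne}(e)$ are the series $P_1\cdots P_n$ with $P_j\in\mathsf{ne}(B'_{i_j})$, where $i_1\cdots i_n$ is a nonempty word of $r$ with no two equal neighbors. This factorization is unique. Hence $\mathsf{ne}(e)$ determines, and is determined by, the first letters, the last letters, the allowed pairs of distinct letters, and the sets $\mathsf{ne}(B'_i)$. We compare the first three directly and the last recursively.

**Case 3: the graph is connected and has at least two letters.** Write $e=T(c_1,\dots,c_m)$ with $m\ge2$, where $T$ uses only $\parallel$, ${}^?$ and ${}^+$. Each *leaf* $c_i$ is an argument of a $\parallel$ and is, below its unary operators, a letter, a sequence or a choice. The letter sets $A_i$ of the leaves are the connected components of the complement graph, so they are the same for $f$.

We show that $\mathsf{ne}(e)$ determines three kinds of data. We use the fact that instances of a subterm are in series, and that vertices incomparable in $Q$ remain so in any $Q'$ with $Q\sqsubseteq Q'$.

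*(a) The sets ${\downarrow}c_i$.* Consider the $Q\in\mathsf{ne}(e)$ that meet every $A_j$ with $j\ne i$, and in which no $A_i$-vertex is comparable to a vertex outside $A_i$. We claim that their restrictions to $A_i$ form ${\downarrow}c_i$.

Taking one instance of every leaf gives all of ${\downarrow}c_i$. Conversely, let such a $Q$ satisfy $Q\sqsubseteq Q'\in[\![e]\!]$. Then $Q'$ contains an instance of $c_i$, because the sibling of $c_i$ is present. Two nonempty instances would lie in different iterations of a ${}^+$ of $T$. That node is also above another leaf $c_j$, and any $A_j$-vertex would be comparable to one of the two instances. So $Q'{\restriction}A_i\in[\![c_i]\!]$.

*(b) For non-nullable $c_i$, the set $O_i$ of leaves below the lowest ${}^?$ of $T$ above $c_i$.* If there is no such node, $O_i$ is the set of all leaves.

We have $c_j\in O_i$ iff every member of $\mathsf{ne}(e)$ that meets $A_j$ also meets $A_i$. Indeed, each instance of the argument of that ${}^?$ (or of $e$, if there is none) contains an instance of $c_i$. If $c_j\notin O_i$, one can skip that argument and keep $c_j$.

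*(c) For non-closed $c_i$, the set $U_i$ of leaves below the lowest ${}^+$ of $T$ above $c_i$.* If there is no such node, $U_i$ is undefined.

Call $Q\in\mathsf{ne}(e)$ *excessive* if $Q{\restriction}A_i\notin{\downarrow}c_i\cup\{1\}$. An excessive $Q$ exists iff $U_i$ is defined, and one is then obtained by iterating that ${}^+$ alone.

For $j\ne i$, we have $c_j\notin U_i$ iff some excessive $Q$ has an $A_j$-vertex incomparable to all its $A_i$-vertices. The same iteration proves the forward implication. If instead $c_j\in U_i$, such a vertex confines all $A_i$-vertices to one instance of the argument of that ${}^+$. This instance contains at most one instance of $c_i$, so $Q$ is not excessive.

Conversely, the data (a)–(c) determine $\mathsf{ne}(e)$. The following nodes of $T$ can be deleted without changing $\mathsf{ne}(e)$ or the data.

- A ${}^?$ that is not the lowest above any non-nullable leaf. Its argument is nullable.
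- A ${}^+$ that is not the lowest above any non-closed leaf. Its argument is closed, because $x^+$ is always closed, and closedness is preserved by ${}^?$ and, through the exchange law, by $\parallel$.
- A ${}^?$ above all leaves.

There remains exactly one ${}^?$ for each set $O_i$ other than the set of all leaves, and one ${}^+$ for each set $U_i$. Since $\parallel$ is associative and commutative, and ${}^?$ commutes with ${}^+$, these sets determine $T$ modulo $\mathbb L$. So we compare the leaves and test their closedness recursively, and then compare the sets $O_i$ and $U_i$.

*Running time.* Every recursive call involves fewer letters. It compares two terms of the form $g$ or $g^+$, where $g$ is a subterm of the input. There are quadratically many such pairs, so tabulating the answers gives polynomial time. ∎

## 8 Conclusion

Adding laws to the method of [1] leads, in the limit, to concurrent Kleene algebra. Modulo this theory, two views have a gate-preserving generalization exactly when their interfaces agree, and exactly when all their refinements are trace-composable. For any number of views, composability is decidable, and the product is the greatest composition whenever there is one.

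Three questions remain open here. Our generalization is greatest for inclusion of behaviors, and we do not claim that it is least general for instantiation. Th.6 decides existence in polynomial time, but does not give a composition of polynomial size. Finally, strict sequencing and equations with side conditions on lifelines are outside our results. By Property 1, no effective method can take all facts about traces into account, but restricted classes of loops may allow more than the laws alone.

## References

1. Nguetoum, J., Bannour, B., Le Gall, P., Mahe, E.: Specializing anti-unification for interaction models composition via gate connections. arXiv:2512.07595 (2025)
2. Mahe, E., Gaston, C., Le Gall, P.: A structural operational semantics for interactions with a look at loops. arXiv:2105.00208 (2021)
3. Alpuente, M., Escobar, S., Espert, J., Meseguer, J.: A modular order-sorted equational generalization algorithm. Inf. Comput. 235 (2014)
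4. Cerna, D.M., Kutsia, T.: Anti-unification and generalization: a survey. IJCAI (2023)
5. Gischer, J.L.: The equational theory of pomsets. Theor. Comput. Sci. 61 (1988)
6. Hoare, C.A.R., Möller, B., Struth, G., Wehrman, I.: Concurrent Kleene algebra. CONCUR (2009)
7. Kappé, T., Brunet, P., Silva, A., Zanasi, F.: Concurrent Kleene algebra: free model and completeness. ESOP (2018). arXiv:1710.02787
8. Laurence, M.R., Struth, G.: Completeness theorems for pomset languages and concurrent Kleene algebras. arXiv:1705.05896 (2017)
9. Brunet, P., Pous, D., Struth, G.: On decidability of concurrent Kleene algebra. CONCUR (2017)
10. Plotkin, G., Pratt, V.: Teams can see pomsets. In: Partial Order Methods in Verification, DIMACS Series 29 (1997)
11. Lodaya, K., Weil, P.: Series-parallel languages and the bounded-width property. Theor. Comput. Sci. 237 (2000)
12. Jategaonkar, L., Meyer, A.R.: Deciding true concurrency equivalences on safe, finite nets. Theor. Comput. Sci. 154 (1996)
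13. Mayer, A.J., Stockmeyer, L.J.: The complexity of word problems – this time with interleaving. Inf. Comput. 115 (1994)
14. Gruber, H., Holzer, M.: Tight bounds on the descriptional complexity of regular expressions. DLT (2009)
15. Beeri, C., Fagin, R., Maier, D., Yannakakis, M.: On the desirability of acyclic database schemes. J. ACM 30 (1983)
16. Lange, J., Tuosto, E.: Synthesising choreographies from local session types. CONCUR (2012)
17. Pischke, K., Yoshida, N.: Top-down = bottom-up: sound and complete characterisations of liveness by multiparty global protocols. arXiv:2607.21489 (2026)
18. Barbanera, F., Dezani-Ciancaglini, M., Lanese, I., Tuosto, E.: Composition and decomposition of multiparty sessions. J. Log. Algebr. Methods Program. 119 (2021)
19. Fischer, P.C., Rosenberg, A.L.: Multitape one-way nonwriting automata. J. Comput. Syst. Sci. 2 (1968)
20. Berstel, J., Pin, J.-É.: Local languages and the Berry–Sethi algorithm. Theor. Comput. Sci. 155 (1996)
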